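# A SHARP THRESHOLD FOR ON-LINE UPDATE WITH n BITS OF MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line algorithm with $n$ bits of memory reads $m$ independent uniform vertices of the cube $\{-1,1\}^n$, once each, and must return a vertex having nonnegative inner product with all of them. Fang and Venkatesh proved that one such algorithm, harmonic update, has threshold $\sqrt{n/\log n}$. We show that the best algorithm, among all time-dependent update rules, has the sharp threshold
$$(\log 2)\,\frac{n\log\log n}{(\log n)^2}.$$
An explicit rule succeeds with probability tending to one below this threshold, and every rule fails with probability tending to one above it. We also find the sharp threshold with $s$ bits of memory, $n\le s\ll n\log n$, when fewer than $n^\theta$ violations are tolerated, for each fixed $0\le\theta<1$.

**Key words.** threshold function, on-line algorithm, finite memory, binary perceptron, martingales, normal approximation, mutual information

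**AMS subject classifications.** 60C05, 60G42, 68Q17, 68W27

## 1. Inequalities and finite memory.

How many random linear inequalities can be solved by a machine that sees each of them once and has just enough memory to hold its answer? Put $\mathbb B=\{-1,1\}$, and let the *examples* $\mathbf u^{(1)},\dots,\mathbf u^{(m)}$ be independent and uniform on $\mathbb B^n$. We seek $\mathbf w\in\mathbb B^n$ with
$$\langle\mathbf w,\mathbf u^{(t)}\rangle\ge0\qquad(1\le t\le m).\tag{1.1}$$
An *$s$-bit on-line algorithm* starts from a fixed state $M_0\in\mathbb B^s$, forms $M_t=f^{(t)}(M_{t-1},\mathbf u^{(t)})\in\mathbb B^s$ at epoch $t$, and returns $\mathbf w=f^{\rm out}(M_m)$. The maps are arbitrary. They may depend on $n$, $m$, and $t$, and on randomness independent of the examples. When $s=n$, the read-out $f^{\rm out}$ can be absorbed into $f^{(m)}$, so that the final state is the answer. This is the on-line model of Fang and Venkatesh [5].

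Their algorithm, harmonic update, treats each coordinate separately. They proved that it has a sharp threshold at $\sqrt{n/\log n}$, with a Poisson number of violations in the critical window, and they asked whether more elaborate update rules could narrow the gap to the counting bound $n$. Majority rule has the larger threshold $n/(\pi\log n)$ [6], but its counters occupy on the order of $n\log n$ bits.

Without a memory restriction, linearly many inequalities can be solved, as Kim and Roche showed [10]. Jo and Lee [8] recently found an exact linear threshold in a different on-line model, in which the *columns* of a Gaussian system arrive in turn and memory is free. Dagan, Kur, and Shamir [4] proved quadratic memory bounds for finding linear separators in one pass, using specially constructed data. Closest in method to our impossibility proof is the work of Braverman, Garg, and Woodruff [2], who showed that computing the majority of a stream of fair bits with large constant advantage requires logarithmic memory. None of these results locates the threshold for (1.1) with $n$ bits. We determine it, including the leading constant.

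The algorithm that attains it passes a limited supply of counters from coordinate to coordinate. Fix $0\le\theta<1$ and a small $\eta>0$. With natural logarithms, put
$$L=\log n,\qquad d=\frac{2s\log2}{L},\qquad D=\lfloor(1-\eta)d\rfloor,\qquad R=\lceil\sqrt n\,\rceil,\qquad\delta=\frac{L^2}{\sqrt n},$$
$$\alpha=\frac{2(1-\theta+\eta)L}{D},\qquad v_0=\Bigl\lfloor\frac{\eta n}4\Bigr\rfloor,\qquad v_t=v_0(1+\alpha)^{-t},\qquad b_t=\sqrt{\alpha Dv_t}.$$

**Relay update.** The algorithm maintains a point $\mathbf x\in[-1,1]^n$. Coordinate $i$ is *frozen* if $|x_i|=1$ and *live* otherwise. The first $D$ coordinates that are live at the start of an epoch (all of them, if there are fewer) are *active* in that epoch. To *round* $x_i$ is to replace it by a random sign with mean $x_i$, using a fresh coin.

**R1.** [Initialize.] Set $x_i\leftarrow0$ for $i\le v_0$ and $x_i\leftarrow1$ for $i>v_0$. Set $t\leftarrow1$.

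**R2.** [Choose a step.] Read $\mathbf u^{(t)}$ and compute $z_t=\sum_{i\text{ frozen}}x_iu_i^{(t)}$. Let $h_t$ be a multiple of $1/R$ nearest to $(b_t-z_t)/D$. If $|h_t|>\delta$, reset $h_t\leftarrow0$.

**R3.** [Move.] Set $x_i\leftarrow x_i+h_tu_i^{(t)}$ for every active $i$.

**R4.** [Freeze.] Round every $x_i$ with $|x_i|>1-\delta$.

**R5.** [Iterate.] If $t<m$, increase $t$ by one and go to R2. Otherwise round all live coordinates and return $\mathbf w=\mathbf x$.

*Remarks.*

*Memory.* Between epochs, live coordinates are multiples of $1/R$ of modulus at most $1-\delta$, and all but the first $D$ of them vanish. It suffices to store those $D$ values and two status bits for each $i\le v_0$. For $s\ge n$ and large $n$, the number of bits needed is
$$2v_0+D\lceil\log_2(2R+1)\rceil\le\eta s/2+(1-\eta+o(1))s\le s.$$

*Computation.* An epoch takes $O(n)$ arithmetic operations. Unlike harmonic update, the rule couples the coordinates, and its state is an encoding that is decoded at the last epoch.

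*Antecedents.* Random walks that freeze at the faces of the cube come from discrepancy theory [1, 12]. The correction by $z_t$ is a variant of Kaczmarz's projection step [9].

The schedule has a simple heuristic explanation. The memory holds about $d$ counters. Giving one example an inner product $b$ by moving $d$ coordinates spends variance $b^2/d$. If variance $v$ remains to be spent, then $b\approx\sqrt{2vL}$ protects that example from later moves. Thus $v$ decays at rate $2L/d$, and it falls from order $n$ to order $d$ in about $d\log(n/d)/(2L)$ epochs. The larger part of our work is to show that no other use of the memory does better.

Let $Z$ be the number of inequalities in (1.1) that $\mathbf w$ violates. Let $P_\theta(n,m,s)$ be the maximum of $\mathbb P\{Z<n^\theta\}$ over all $s$-bit on-line algorithms. In particular, $P_0$ is the best probability of solving (1.1) exactly.

**Main Theorem.** *Fix $0\le\theta<1$ and $0<\epsilon<1$, let $s=s_n\ge n$, and put*
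$$m_*=\frac{\log2}{1-\theta}\cdot\frac{s}{(\log n)^2}\,\log\frac{n\log n}{s}.$$
*The following hold as $n\to\infty$.*

(a) *If $s\ll n\log n$ and $m\le(1-\epsilon)m_*$, then $P_\theta(n,m,s)\to1$. Relay update achieves this when $\eta=\eta(\theta,\epsilon)$ is small enough.*

(b) *If $s\ll n\log n$ and $m\ge(1+\epsilon)m_*$, then $P_\theta(n,m,s)\to0$.*

(c) *There is a constant $C_\theta$ such that, if $s\le n^{1+o(1)}$ and $m\ge C_\theta\,n/\log n$, then $P_\theta(n,m,s)\to0$.*

**Corollary.** *Let $m_0=(\log2)\,n\log\log n/(\log n)^2$ and fix $0<\epsilon<1$.*

(a) *If $m\le(1-\epsilon)m_0$, an $n$-bit on-line algorithm solves* (1.1) *with probability tending to one.*

(b) *If $m\ge(1+\epsilon)m_0$, every $n$-bit on-line algorithm solves* (1.1) *with probability tending to zero.*

(c) *If $m\sim cm_0$ for a fixed $c>1$, the least attainable number of violations has exponent $1-1/c$. That is, $P_\theta(n,m,n)$ tends to one for $\theta>1-1/c$ and to zero for $\theta<1-1/c$.*

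*Remark.* Part (c) of the theorem shows that majority rule is optimal to within a constant factor among on-line algorithms with $n^{1+o(1)}$ bits. Part (b) shows that its order $n/\log n$ cannot be reached with $o(n\log n)$ bits. We do not determine the limiting law of $Z$ inside the new critical window.

Section 2 collects the estimates from martingale theory, information theory, and normal approximation that we need. Section 3 proves the theorem.

## 2. Preliminaries.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $x_-=\max(-x,0)$, and $a\ll b$ for $a=o(b)$. A *unit vertex* is a point of $n^{-1/2}\mathbb B^n$. The vector $\mathbf u$ is uniform on $\mathbb B^n$, the vector $\boldsymbol\gamma$ is standard Gaussian in $\mathbb R^n$, and $\Phi$ is the standard normal distribution function. Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats. The function
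$$\psi(x)=x\log(e/x)$$
is increasing on $(0,1]$, where it satisfies $\psi(x)\ge x$ and $\psi(x/8)\le\psi(x)/2$.

The parameters $\theta,\epsilon,\eta$ are fixed and $n$ is large. The letter $C$ denotes absolute constants, and "with high probability" means with probability $1-o(1)$. Order terms have deterministic bounds, uniform over epochs and algorithms.

**Technical lemmas.** Since $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^{\langle\mathbf a,\mathbf u\rangle}\le e^{\|\mathbf a\|^2/2}$. A sum $\mathbf S$ of $\ell$ examples therefore satisfies
$$\mathbb P\bigl\{\langle\mathbf a,\mathbf S\rangle>\|\mathbf a\|\sqrt{2\ell y}\bigr\}\le e^{-y}\qquad(y>0).\tag{2.1}$$
The first two lemmas are quoted from Freedman [7] and Vershynin [13, Theorem 4.4.5].

**Lemma 2.1** (martingale tails). *Let a martingale start at zero and have increments of modulus at most $2$. Let $\xi$ be its final value and $W$ the sum of the conditional variances of its increments. Then, for $a,v>0$,*
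$$\mathbb P\{\xi\le-a,\ W\le v\}\le\exp\{-a^2/(2v+4a)\}.$$

**Lemma 2.2** (operator norm). *If the rows of $U$ are at most $n$ independent examples, then $\mathbb P\{\|U\|>C\sqrt n\}\le2e^{-n}$. Consequently $\mathbb E\|U\|^2\le Cn$.*

The next inequality is also standard.

**Lemma 2.3** (conditional means). *For any discrete random variable $Y$, we have $\mathbb E\|\mathbb E(\mathbf u\mid Y)\|^2\le2\,\mathsf I(\mathbf u;Y)$.*

*Proof.* Let a law on $\mathbb B^n$ have mean $\mathbf a$ and relative entropy $\Delta$ with respect to the uniform law. The variational inequality for relative entropy gives $\|\mathbf a\|^2\le\Delta+\log\mathbb Ee^{\langle\mathbf a,\mathbf u\rangle}\le\Delta+\|\mathbf a\|^2/2$. Apply this to the conditional laws of $\mathbf u$ and average. □

We shall compare very small expectations, so we need normal approximation with relative error. The proof is Lindeberg's replacement argument (cf. [3]).

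**Lemma 2.4** (normal approximation). *Let $\Psi:\mathbb R^n\to(0,\infty)$ be bounded and smooth. Suppose $|\partial_i^k\Psi|\le\beta^k\Psi$ for all $i$ and $k=1,2,3$, where $\beta\le1$. Then $\mathbb E\Psi(\mathbf u)\le e^{Cn\beta^3}\,\mathbb E\Psi(\boldsymbol\gamma)$.*

*Proof.* Fix all coordinates but one. As a function of the remaining coordinate, $\Psi$ satisfies $e^{-|y|}\Psi(0)\le\Psi(y)\le e^{|y|}\Psi(0)$. Its quadratic Taylor polynomial at zero thus has error at most $\beta^3|y|^3e^{|y|}\Psi(0)/6$. A random sign and a standard Gaussian have the same first two moments, so the two expectations differ by at most $C\beta^3\Psi(0)$. The Gaussian expectation is at least a constant times $\Psi(0)$. Each of the $n$ replacements therefore costs a factor at most $1+C\beta^3$. □

The last lemma concerns a small subspace that is chosen before the examples are drawn.

**Lemma 2.5** (small subspaces). *Let $F$ be a fixed subspace of dimension $r\le n^{1-\eta/2}$. Let $\mathbf S$ be the sum of $\ell$ examples, where $n/L^4\le\ell\le n$.*

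(i) *With probability at least $1-2/n$, every unit vertex $\mathbf y$ with $V=\operatorname{dist}(\mathbf y,F)^2\ge L^{-3}$ satisfies $\langle\mathbf y,\mathbf S\rangle\le15\sqrt{\ell nV\psi(V)}$.*

(ii) *With high probability, $\sum_{t\le\ell}\langle\mathbf a,\mathbf u^{(t)}\rangle_-\ge\ell\|\mathbf a\|/4$ for all $\mathbf a\in F$.*

*Proof.* (i) Take a $1/n$-net of the unit ball of $F$ with at most $(3n)^r$ points. For each net point choose a nearest unit vertex $\mathbf c$. Put $p=r\log(3n)+2L$. At most $e^{n\psi(k/n)}$ unit vertices differ from a given $\mathbf c$ in exactly $k\ge1$ places. By (2.1) and a union bound, with probability at least $1-2/n$, every chosen $\mathbf c$ and every $\mathbf y$ differing from it in $k$ places satisfy
$$\langle\mathbf c,\mathbf S\rangle\le\sqrt{2\ell p},\qquad\langle\mathbf y-\mathbf c,\mathbf S\rangle\le2\sqrt{k/n}\,\sqrt{2\ell\bigl(p+n\psi(k/n)\bigr)}.$$
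A vertex $\mathbf y$ as in the statement is within $2\sqrt V$ of a net point, and hence within $4\sqrt V$ of the corresponding $\mathbf c$. Thus $k/n\le4V$ and $\psi(k/n)\le4\psi(V)$. Also $p\le nV^2\le nV\psi(V)$. Adding the two bounds proves (i).

(ii) Since $\mathbb E\langle\mathbf a,\mathbf u\rangle^4\le3\|\mathbf a\|^4$, symmetry and Hölder's inequality give $\mathbb E\langle\mathbf a,\mathbf u\rangle_-\ge\|\mathbf a\|/(2\sqrt3)$. Let $\Pi$ be the orthogonal projection onto $F$. Symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12], applied to the 1-Lipschitz function $x_-$, give
$$\mathbb E\sup_{\mathbf a\in F,\ \|\mathbf a\|\le1}\Bigl|\sum_{t\le\ell}\langle\mathbf a,\mathbf u^{(t)}\rangle_--\ell\,\mathbb E\langle\mathbf a,\mathbf u\rangle_-\Bigr|\le4\,\mathbb E\|\Pi\mathbf S\|\le4\sqrt{r\ell}\ll\ell.$$
Markov's inequality completes the proof. □

## 3. Proof of Main Theorem.

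We first analyze relay update by tracking the variance that it spends. We then show that every algorithm has a similar budget. The role of the unspent variance is played by the squared distance from the final answer to a subspace determined by the examples seen so far. A large distance forces large inner products with the earlier examples (part B). With little memory, large inner products can be obtained only by reducing the distance (part C). Finally, the distance cannot become too small while examples remain (part D).

Write $\Gamma=nL/s$. In parts (a) and (b) of the theorem,
$$1\ll\Gamma\le L,\qquad d=\frac{2n\log2}{\Gamma},\qquad m_*=\frac{d\log\Gamma}{2(1-\theta)L}\ll n.$$

### A. Spending the variance.

Let $m\le(1-\epsilon)m_*$. For $\eta$ small enough, $\alpha m\le(1-\epsilon/2)\log\Gamma$, so $v_m\ge v_0\Gamma^{-1+\epsilon/2}$. Since $D=O(n/\Gamma)$ and $mn/D=O(n\log\Gamma/L)$, we obtain
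$$D+m+\frac{mn}D+n^{2/3}\ll v_m.\tag{3.1}$$

Within each epoch, first reveal the components of the example outside the active set. These determine $h_t$. Then reveal the active components one at a time, making the corresponding moves. Perform all roundings one at a time as well. In this filtration $\mathbf x$ is a martingale in $[-1,1]^n$ that changes one coordinate at a time. Let $Q$ be the running sum of the conditional variances of these changes.

**Assertion 1.** *With high probability the following holds for every $t\le m$. Immediately after step* R3 *of epoch $t$, we have $\langle\mathbf x,\mathbf u^{(t)}\rangle=(1+o(1))b_t$, and the total subsequent increase of $Q$ is at most $(1+o(1))v_t$.*

*Proof.* Let $y_t=\sum_{i\text{ active}}x_iu_i^{(t)}$, evaluated before the move. By (2.1), with high probability $|z_t|\le2\sqrt{nL}$ and $|y_t|\le2\sqrt{DL}$ for all $t$. The proposed steps are then $O(L^{3/2}/\sqrt n)$, so none is reset. Hence
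$$Dh_t=b_t-z_t+e_t,\qquad|e_t|\le D/R\le\sqrt D.$$
Because $b_r^2/D=v_{r-1}-v_r$,
$$\sum_{r\le t}Dh_r^2=v_0-v_t-\frac2D\sum_{r\le t}b_rz_r+\frac2D\sum_{r\le t}b_re_r+\frac1D\sum_{r\le t}(e_r-z_r)^2.$$
Of the three error terms, the first is a martingale with variance at most $4n^2/D=O(nL)$. The second is at most $2\sqrt{mD}$ in modulus, by Cauchy–Schwarz. The third is at most $2m+2D^{-1}\sum_{r\le m}z_r^2$, whose mean is at most $2m+2mn/D$. By (3.1) and the inequalities of Doob and Markov, with high probability
$$\sum_{r\le t}Dh_r^2=v_0-v_t+o(v_m)\qquad(t\le m).\tag{3.2}$$

Next, $\|\mathbf x\|^2-Q$ is a martingale starting at $n-v_0$, so the final value of $Q$ has mean $v_0$. A change in $x_i^2$ is at most twice the change in $x_i$ in modulus. This martingale therefore has variance at most $4v_0$. By Doob's inequality, with high probability
$$n-\|\mathbf x\|^2=v_0-Q+O(n^{2/3})\tag{3.3}$$
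at all times. In particular, $Q$ ends at $v_0+O(n^{2/3})$.

Each coordinate is rounded nontrivially at most once, so step R4 contributes at most $2n\delta\ll v_m$ to $Q$ over the whole run. Suppose that each of the first $t$ epochs has $D$ active coordinates, as is true for $t=1$. By (3.2), $Q=v_0-v_t+o(v_m)$ both before and after step R4 of epoch $t$. By (3.3), the number of coordinates still live is at least $v_t-o(v_m)>D$. By induction, every epoch has $D$ active coordinates, and the claim about $Q$ follows.

Finally, the inner product after the move is $z_t+y_t+Dh_t=b_t+y_t+e_t$. This is $(1+o(1))b_t$, because $b_t^2\gg DL$. □

After step R3 of epoch $t$, the vector $\mathbf u^{(t)}$ is known. From then on, $\langle\mathbf x,\mathbf u^{(t)}\rangle$ is a martingale with increments of modulus at most $2$, whose conditional variances are the increments of $Q$. Let $\mathcal E$ be the event in Assertion 1. Since $b_t\ll v_t$, Lemma 2.1 gives
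$$\mathbb P\bigl(\mathcal E\cap\{\langle\mathbf w,\mathbf u^{(t)}\rangle<0\}\bigr)\le\exp\Bigl\{-(1-o(1))\frac{b_t^2}{2v_t}\Bigr\}=n^{-1+\theta-\eta+o(1)}.$$
Hence $\mathbb E(Z\mathbf 1_{\mathcal E})\le n^{\theta-\eta+o(1)}$. Markov's inequality proves part (a).

### B. The need for large inner products.

For the rest of the proof, assume $n\le s\le n^{1+o(1)}$. Choose a new constant $0<\eta<(1-\theta)/10$, and put
$$\kappa=\sqrt{2(1-\theta-5\eta)L},\qquad\tau=L^{-2}.$$
A *block* is a run of $\ell$ consecutive examples with $n/L^4\le\ell\le n$. In parts B and C we number its examples from $1$ to $\ell$.

For a unit vertex $\mathbf y$, let $\mathcal B(\mathbf y,\sigma)$ be the event that fewer than $n^\theta$ of the inner products $\langle\mathbf y,\mathbf u^{(t)}\rangle$ in the block are negative and, at the same time,
$$\sum_{t\le\ell}|\langle\mathbf y,\mathbf u^{(t)}\rangle|\le\ell\kappa\sigma.$$
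The next statement is in the spirit of Sudakov's minoration: many separated directions cannot all have inner products that are both small and nearly always nonnegative.

**Assertion 2.** *Let $\mathcal A\subseteq(\mathbb B^n)^\ell$ have probability at least $4^{-s}$. There is a subspace $E$ of dimension at most $n^{1-\eta}$ such that every unit vertex $\mathbf y$ with $\sigma=\operatorname{dist}(\mathbf y,E)\ge\tau$ satisfies*
$$\mathbb P\bigl(\mathcal B(\mathbf y,\sigma)\mid\mathcal A\bigr)\le L^{-2}.$$

*Proof.* Put
$$r=\lfloor n^{1-\eta}\rfloor,\qquad N=\lceil n^{1-2\eta}\rceil,\qquad A=n^{1-\theta-4\eta},\qquad\lambda=n^\eta.$$
Suppose that no such subspace exists. We can then choose unit vertices $\mathbf y_1,\dots,\mathbf y_r$ in succession so that $\mathbf y_i$ has distance $\sigma_i\ge\tau$ from the span of its predecessors and $\mathcal B_i=\mathcal B(\mathbf y_i,\sigma_i)$ has conditional probability above $L^{-2}$.

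Given $\mathcal A$, the expected number of these events that occur exceeds $r/L^2\ge2N$. Thus at least $N$ of them occur with conditional probability at least $N/r\ge1/n$. There are at most $2^r$ sets of $N$ indices. Keeping a suitable set, and relabeling it in the same order, we get
$$\mathbb P(\mathcal B_1\cap\dots\cap\mathcal B_N)\ge4^{-s}2^{-r}/n=\exp\{-n^{1+o(1)}\}.\tag{3.4}$$
Each retained $\mathbf y_i$ is still at distance at least $\sigma_i$ from the span of its predecessors. Let $\bar\sigma\in[\tau,1]$ be the average of $\sigma_1,\dots,\sigma_N$.

We contradict (3.4) by an exponential moment bound. Define
$$\varphi(x)=\sqrt{x^2+\tau^2}+\frac{A}{1+e^{L^4(x+\tau)}},\qquad\Lambda(\mathbf x)=\frac\lambda N\sum_{i\le N}\varphi(\langle\mathbf y_i,\mathbf x\rangle).$$

*The Gaussian estimate.* Let $X_i=\langle\mathbf y_i,\boldsymbol\gamma\rangle$ and $\tilde\varphi=\min(\varphi,A/2)$. Given $X_1,\dots,X_{i-1}$, the variable $X_i$ is normal with some mean $\mu$ and with standard deviation $\varsigma\in[\sigma_i,1]$. There are two cases.

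- If $\mu\ge(\kappa+2L^{1/4})\varsigma$, then $\tilde\varphi(X_i)\ge(\kappa+L^{1/4})\varsigma$ with conditional probability at least $1-e^{-\sqrt L/2}$.
- Otherwise $X_i\le-\tau$ with conditional probability at least $\Phi(-\kappa-2L^{1/4}-1)=n^{-(1-\theta-5\eta)-o(1)}$. On that event $\tilde\varphi(X_i)=A/2$, so its conditional mean is at least $n^{\eta-o(1)}$.

In both cases the conditional mean of $\tilde\varphi(X_i)$ is at least $(\kappa+5)\sigma_i$. Now $\lambda\tilde\varphi/N$ takes values in $[0,n^{-\eta}]$, where $e^{-z}\le1-(1-n^{-\eta})z$. The conditional mean of $e^{-\lambda\varphi(X_i)/N}$ is therefore at most $e^{-\lambda(\kappa+4)\sigma_i/N}$. Successive conditioning gives
$$\mathbb Ee^{-\Lambda(\boldsymbol\gamma)}\le e^{-\lambda(\kappa+4)\bar\sigma}.$$

*Transfer to the cube.* Let $k\in\{1,2,3\}$. The $k$th derivative of $\sqrt{x^2+\tau^2}$ is bounded in modulus by $3\tau^{-k}$ times the function. The $k$th derivative of $1/(1+e^x)$ is bounded in modulus by the function itself. Hence $|\varphi^{(k)}|\le L^{4k}\varphi$. Unit vertices have entries $\pm n^{-1/2}$, so $|\partial_j^k\Lambda|\le(L^4/\sqrt n)^k\Lambda$, and
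$$|\partial_j^ke^{-\Lambda}|\le(L^4/\sqrt n)^k(1+\Lambda)^ke^{-\Lambda}.$$
Put $\Psi=e^{-\Lambda}+e^{-\lambda L}$. Treating $\Lambda\le\lambda L$ and $\Lambda>\lambda L$ separately shows that $(1+\Lambda)^ke^{-\Lambda}\le(1+\lambda L)^k\Psi$. Lemma 2.4 thus applies with $\beta=L^4(1+\lambda L)/\sqrt n$, and $n\beta^3\to0$ because $\eta<1/6$. Since $(\kappa+4)\bar\sigma\le L$, we conclude that
$$\mathbb Ee^{-\Lambda(\mathbf u)}\le3e^{-\lambda(\kappa+4)\bar\sigma}.\tag{3.5}$$

*The contradiction.* We have $\varphi(x)\le|x|+\tau+ne^{-L^2}+A\mathbf 1_{\{x<0\}}$ and $An^\theta\ll\ell\tau$. On $\mathcal B_1\cap\dots\cap\mathcal B_N$ it follows that $\sum_t\Lambda(\mathbf u^{(t)})\le\lambda\ell(\kappa+2)\bar\sigma$. By independence, (3.5), and Markov's inequality, this has probability at most
$$\bigl(3e^{-2\lambda\bar\sigma}\bigr)^\ell\le e^{-\lambda\tau\ell}\le\exp\{-n^{1+\eta}/L^6\},$$
contrary to (3.4). □

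### C. What the memory retains about a sum.

The sum of conditional informations used below, and the idea of relating it to the variance of a sum, are due to Braverman, Garg, and Woodruff [2]. We need a vector version with the exact leading constant.

**Assertion 3.** *Run a deterministic $s$-bit algorithm on a block from a fixed state $M_0$, and let $\mathbf S$ be the sum of the block's examples. There is a vector $\mathbf G$, determined by $M_0$ and the block, such that*
$$\mathbb E\|\mathbf G\|^2\le\frac{\ell d}{1-\eta},\qquad\mathbb E\langle\mathbf a,\mathbf S-\mathbf G\rangle^2\le Cn^{2-\eta}$$
*for every function $\mathbf a=\mathbf a(M_\ell)$ with $\|\mathbf a\|\le1$.*

*Proof.* For $t\le r$, the state $M_r$ is a function of $M_t$ and of later examples. Therefore
$$\mathsf I(\mathbf u^{(t)};M_r\mid M_{t-1})=\mathsf H(M_r\mid M_{t-1})-\mathsf H(M_r\mid M_t).$$
The sum over $t\le r$ telescopes to $\mathsf H(M_r)\le s\log2$. Consequently the numbers
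$$I_k=\sum_{t\le\ell-k+1}\mathsf I(\mathbf u^{(t)};M_{t+k-1}\mid M_{t-1})$$
satisfy $\sum_kI_k\le\ell s\log2$. Since $\sum_{k\le n^{1-\eta}}1/k\ge(1-\eta)L$, some $k\le n^{1-\eta}$ has $2kI_k\le\ell d/(1-\eta)$. Fix such a $k$ and put
$$\mathbf g_t=\mathbb E\bigl(\mathbf u^{(t)}\mid M_{t-1},M_{t+k-1}\bigr),\qquad\mathbf G=\sum_{t\le\ell-k+1}\mathbf g_t.$$

Split the indices $t\le\ell-k+1$ into residue classes modulo $k$. The vector $\mathbf g_t$ is determined by the first $t+k-1$ examples, and it has mean zero given the first $t-1$. The terms in one class are therefore martingale differences. Apply Cauchy–Schwarz over the $k$ classes, and then Lemma 2.3, noting that $\mathbf u^{(t)}$ is independent of $M_{t-1}$. This gives
$$\mathbb E\|\mathbf G\|^2\le k\sum_t\mathbb E\|\mathbf g_t\|^2\le2kI_k,$$
which is the first bound.

For the second, fix a class $\mathcal C$. Condition on $M_\ell$ and on the states $M_{t-1},M_{t+k-1}$ for all $t\in\mathcal C$. This fixes $\mathbf a$. The conditioning places a separate restriction on each of the disjoint windows $[t,t+k-1]$. The windows thus remain independent, and $\mathbf u^{(t)}$ has conditional mean $\mathbf g_t$. Hence
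$$\mathbb E\Bigl(\sum_{t\in\mathcal C}\langle\mathbf a,\mathbf u^{(t)}-\mathbf g_t\rangle\Bigr)^2\le\sum_{t\in\mathcal C}\mathbb E\langle\mathbf a,\mathbf u^{(t)}\rangle^2.$$
The vector $\mathbf S-\mathbf G$ consists of the $k$ class sums and the last $k-1$ examples. By Cauchy–Schwarz over these pieces and Lemma 2.2,
$$\mathbb E\langle\mathbf a,\mathbf S-\mathbf G\rangle^2\le2k\,\mathbb E\sum_{t\le\ell}\langle\mathbf a,\mathbf u^{(t)}\rangle^2\le Ckn.\qquad\square$$

### D. Exhausting the distance.

The probability $P_\theta(n,m,s)$ is nonincreasing in $m$, because a randomized read-out can simulate additional examples. It therefore suffices to treat the values $m\le n$ chosen below. By fixing the auxiliary randomness, we may also assume that the algorithm is deterministic. Write $\mathbf y=\mathbf w/\sqrt n$ for its normalized answer.

Divide the examples into $K\le2L$ blocks of fixed lengths $\ell_1,\dots,\ell_K$, with $\ell_K\ge n/(2L^2)$. Let $\mathbf S_j$ be the sum of block $j$, and let $\mathbf G_j$ be the vector given by Assertion 3 for its initial state. Let $\mathcal A_j$ be the set of all values of block $j$ that lead from its observed initial state to its observed final state. Let $E_j$ be the subspace that Assertion 2 assigns to $\mathcal A_j$, or $\{\mathbf 0\}$ if $\mathcal A_j$ has probability below $4^{-s}$. There are at most $2^s$ final states, so this exception occurs with probability at most $2^{-s}$.

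Define
$$F_0=\{\mathbf 0\},\qquad F_j=F_{j-1}+E_j+\mathbb R\mathbf G_j,\qquad V_j=\operatorname{dist}(\mathbf y,F_j)^2.$$
The subspace $F_j$ is determined by the first $j$ blocks and has dimension at most $n^{1-\eta/2}$. Also $1=V_0\ge V_1\ge\cdots$. Put $C_1=230/(1-\theta)$.

**Assertion 4.** *Outside an event of probability $o(1)$, the condition $Z<n^\theta$ implies that, for $1\le j<K$,*
$$V_j\ge L^{-3},\tag{3.6}$$
$$\ell_jLV_j\le C_1nV_{j-1}\psi(V_{j-1}),\tag{3.7}$$
$$(1-o(1))\,\ell_j^2\kappa^2V_j\le\|\mathbf G_j\|^2\,(V_{j-1}-V_j).\tag{3.8}$$

*Proof.* We discard events of probability $o(1)$ as we go. Let $\Pi_j$ be the orthogonal projection onto $F_j$. If $Z<n^\theta$, then Lemma 2.2 and Cauchy–Schwarz give
$$\sum_{t\le m}\langle\mathbf y,\mathbf u^{(t)}\rangle_-\le Cn^{(1+\theta)/2}.\tag{3.9}$$

The last block is independent of $F_{K-1}$, so Lemma 2.5(ii) applies to it. Suppose $V_{K-1}<L^{-3}$. Then $\mathbf a=\Pi_{K-1}\mathbf y$ has norm at least $1/2$. Summing over the last block, and using Lemma 2.2 for $\mathbf y-\mathbf a$, we get
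$$\frac{\ell_K}8\le\sum_t\langle\mathbf a,\mathbf u^{(t)}\rangle_-\le Cn^{(1+\theta)/2}+C\sqrt{\ell_Kn/L^3}\ll\ell_K.$$
This is impossible, which proves (3.6).

Now condition on the states at all block boundaries, including $M_m$. This fixes $\mathbf y$ and every $E_j$, and it makes block $j$ uniform on $\mathcal A_j$. By Assertion 2, except with total probability $K(L^{-2}+2^{-s})=o(1)$, no block with $\operatorname{dist}(\mathbf y,E_j)\ge\tau$ realizes the event $\mathcal B(\mathbf y,\operatorname{dist}(\mathbf y,E_j))$. For $j<K$ we have $\operatorname{dist}(\mathbf y,E_j)\ge\sqrt{V_j}\ge\tau$. Since $Z<n^\theta$, the absolute inner products in block $j$ must then sum to more than $\ell_j\kappa\sqrt{V_j}$. By (3.9),
$$\langle\mathbf y,\mathbf S_j\rangle\ge(1-o(1))\,\ell_j\kappa\sqrt{V_j}.\tag{3.10}$$
Compare this with Lemma 2.5(i), applied to block $j$ and $F_{j-1}$. As $\kappa^2\ge(1-\theta)L$, we obtain (3.7).

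Finally, put $\mathbf a_j=\mathbf y-\Pi_{j-1}\mathbf y$. Because $\mathbf G_j\in F_j$,
$$\langle\mathbf y,\mathbf S_j\rangle=\langle\mathbf y,\Pi_{j-1}\mathbf S_j\rangle+\langle\mathbf a_j,\mathbf S_j-\mathbf G_j\rangle+\langle(\Pi_j-\Pi_{j-1})\mathbf y,\mathbf G_j\rangle.$$
The first term has second moment at most $\mathbb E\|\Pi_{j-1}\mathbf S_j\|^2\le n^{2-\eta/2}$. Given all examples outside block $j$, the vector $\mathbf a_j$ is a function of that block's final state. Assertion 3 therefore bounds the second moment of the second term by $Cn^{2-\eta}$. With high probability both terms are at most $n^{1-\eta/5}$ for every $j$, which is negligible in (3.10). The third term is at most $\|\mathbf G_j\|\sqrt{V_{j-1}-V_j}$. This proves (3.8). □

We now specify the blocks. Take $J\le\lceil L\rceil$ opening blocks, followed by a closing stretch of $T\ge n/L^2$ examples. Put $q=\lfloor\log_2L\rfloor+1$. Divide the closing stretch into blocks of lengths $\lfloor2^{-i-1}T\rfloor$ for $i=1,\dots,q$, and a last block containing the rest. These lengths are at least $n/L^4$, the last is at least $T/2$, and $K=J+q+1\le2L$. Put $c_1=1/(64C_1)$.

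**Assertion 5.** *For this division,* (3.6) *and* (3.7) *imply $\psi(V_J)>c_1TL/n$.*

*Proof.* Suppose not. We show by induction that $V_{J+i}\le8^{-i}V_J$ for $i\le q$. If this holds for $i-1$, then $\psi(V_{J+i-1})\le2^{-(i-1)}\psi(V_J)$. Since $\ell_{J+i}\ge2^{-i-2}T$, inequality (3.7) gives
$$\frac{V_{J+i}}{V_{J+i-1}}\le\frac{C_1n\,2^{i+2}}{TL}\cdot2^{-(i-1)}\cdot\frac{c_1TL}{n}=\frac18.$$
Hence $V_{K-1}\le8^{-q}<L^{-3}$, contrary to (3.6). □

To prove part (c), take $J=0$ and $m=T=\lceil n/(c_1L)\rceil$. The conclusion of Assertion 5 is false, because $\psi(V_0)=1$. By Assertion 4, the event $Z<n^\theta$ has probability $o(1)$. Thus $C_\theta=1/c_1$ suffices.

To prove part (b), take
$$m=\lceil(1+\epsilon)m_*\rceil,\qquad J=\lceil L\rceil,\qquad\ell=\Bigl\lfloor\frac{m-s/L^2}{J}\Bigr\rfloor,\qquad T=m-J\ell,$$
and give every opening block length $\ell$. Since $\Gamma\to\infty$, we have $s/L^2\ll m_*$. Hence $J\ell\sim(1+\epsilon)m_*$ and $\ell\ge n/L^4$. Also $T\ge s/L^2$. Outside an event of probability $o(1)$, the condition $Z<n^\theta$ therefore forces
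$$\psi(V_J)>c_1/\Gamma.\tag{3.11}$$

On the other hand, put
$$Y_j=\frac{(1-\eta)\|\mathbf G_j\|^2}{\ell d},\qquad\rho=\frac{(1-\eta)\ell\kappa^2}{d}=O\Bigl(\frac{\log\Gamma}{L}\Bigr)=o(1).$$
For $j\le J$, inequality (3.8) gives $(1-o(1))\rho V_j\le(Y_j+\eta)(V_{j-1}-V_j)$, and so
$$\log\frac{V_{j-1}}{V_j}\ge(1-o(1))\frac{\rho}{Y_j+\eta}.$$
By Assertion 3, $Y_j$ has mean at most one given the earlier blocks. By Jensen's inequality, $(Y_j+\eta)^{-1}$ has conditional mean at least $(1+\eta)^{-1}$. These variables are bounded by $1/\eta$, so the sum of their deviations from their conditional means has variance at most $J/\eta^2$. With high probability, then,
$$\sum_{j\le J}\frac1{Y_j+\eta}\ge\frac{(1-o(1))J}{1+\eta}.$$
Summing over the opening blocks yields
$$\log\frac1{V_J}\ge(1-o(1))\frac{J\rho}{1+\eta}=(1+\epsilon-o(1))\,\frac{(1-\eta)(1-\theta-5\eta)}{(1+\eta)(1-\theta)}\,\log\Gamma.$$
For $\eta$ small enough, this gives $V_J\le\Gamma^{-1-\epsilon/2}$. Then $\psi(V_J)\ll1/\Gamma$, contrary to (3.11). Thus $\mathbb P\{Z<n^\theta\}\to0$ uniformly over algorithms, and the Main Theorem is proved.

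When $s=n$, we have $m_*=m_0/(1-\theta)$. Taking $\theta=0$ gives parts (a) and (b) of the corollary. Part (c) follows by comparing $c$ with $1/(1-\theta)$.
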